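# Optimal sketches for the median of an asynchronous stream over sliding windows

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the space needed to find an ε-approximate median of the recent elements of an asynchronous stream, when the width of the window is chosen at query time. Let keys and timestamps have σ bits, and let $V\ge1/\epsilon$ be a known bound on the total weight in any time interval of the maximum width $W$. We give a sketch of
$$O\big(\epsilon^{-1}(\sigma+\log^{3/2}(1/\epsilon))\log V\big)$$
bits that answers any fixed query with probability at least 2/3. It also returns weighted quantiles and sums, and it keeps its size and accuracy under any tree of unions. The sketches of Xu, Tirthapura and Busch use $O(\epsilon^{-2}\sigma\log V)$ bits. We prove a matching lower bound for the median when ε is small, $V\ge\epsilon^{-20}$ and $\min\{W,2^\sigma\}\ge(\epsilon^{-1}\log V)^2$. It holds even if elements arrive in order, so in this range asynchrony and distribution together cost only a constant factor in space.

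**Keywords** Data streams · Asynchronous streams · Sliding window · Median · Mergeable summaries · Lower bounds

## 1 Introduction

A network monitor is mostly asked about recent events, but its reports seldom arrive in the order in which they were made. Xu, Tirthapura and Busch [15] introduced sliding-window sketches for this setting. They showed that random samples of the recent elements, taken at geometrically decreasing rates, give an approximate sum and an approximate median. Each of their samples holds about $1/\epsilon^2$ elements.

The median is the harder aggregate, because it involves two unrelated orders: timestamps decide which elements count, and keys decide how they are ranked. In this paper we determine its space complexity at constant failure probability, over a wide range of parameters.

*Asynchronous streams.* An element is a triple $(x,v,t)$, with a key $x$, a positive integer weight $v$, and a timestamp $t$. Keys and timestamps lie in $\{0,\dots,2^\sigma-1\}$. Elements arrive in any order, but no element arrives before its timestamp. At current time $c$, a query names a width $w\le W$. Its window consists of the received elements with $t\ge\tau$, where $\tau=c-w$. We write $N$ for the weight of the window, and $F(y)$ for the weight of its elements with key at most $y$.

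We assume a known bound $V\ge1/\epsilon$ on the total weight of the elements whose timestamps lie in any interval $[s,s+W]$. This bound includes elements that arrive late.

*Distributed streams.* Several aggregators with a common clock may sketch separate streams. Their sketches may be combined along any tree, and insertions may continue between unions. The bound $V$ then refers to all the streams together. As in [15], the input, the tree and the query do not depend on the algorithm's coins. Space is the worst-case number of bits stored between operations. Logarithms are to base 2.

### 1.1 Contributions

**Definition 1** A key $x$ is an *ε-approximate φ-quantile* of a nonempty window if $F(x)\ge(\phi-\epsilon)N$ and $F(x-1)\le(\phi+\epsilon)N$. For $\phi=1/2$ it is an *ε-approximate median*.

#### 1.1.1 Sum and median

For $0<\epsilon,\delta<1/2$, our sketch has the following guarantees (Theorem 3).

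- It uses $O\big(\epsilon^{-1}(\sigma+\log^{3/2}(1/\epsilon))\log V\log(1/\delta)\big)$ bits.
- Given $w$ and $y$, it estimates $F(y)$ to within $\epsilon N$ with probability at least $1-\delta$. Taking $y=\infty$ gives the sum, with relative error ε.
- Given $w$ and φ, it returns an ε-approximate φ-quantile of a nonempty window with probability at least $1-\delta$.
- These statements hold after any tree of unions.

The bound in [15], for both the sum and the median, is $O(\epsilon^{-2}\sigma\log V\log(1/\delta))$. When $\sigma\ge\log^{3/2}(1/\epsilon)$ we save a full factor $1/\epsilon$, and store the equivalent of $O(\epsilon^{-1}\log V)$ elements for constant δ.

The improvement concerns space only. Our constants are very large, and we do not match the update time of [15].

#### 1.1.2 Lower bound

Suppose that ε is small, $V\ge\epsilon^{-20}$ and $\min\{W,2^\sigma\}\ge(\epsilon^{-1}\log V)^2$. We show that any sketch that returns an ε-approximate median with probability 2/3 needs $\Omega\big(\epsilon^{-1}(\sigma+\log^{3/2}(1/\epsilon))\log V\big)$ bits (Theorem 4). This holds for a single synchronous stream with unit weights. Thus both terms of the upper bound are necessary for the median.

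### 1.2 Related work

Datar et al. [8] studied sums, and Arasu and Manku [2] studied quantiles, over synchronous windows. For asynchronous streams, Busch and Tirthapura [4] gave a deterministic sketch for the sum. Cormode, Korn and Tirthapura [7] gave deterministic sketches for range queries and quantiles. Their space is linear in $1/\epsilon$, but it carries additional factors logarithmic in $W$ and in the key range. Chan et al. [5] studied frequent items in the same model. The sketches of [7] and [15] are the closest earlier results we know for the median.

Counting the elements of a window amounts to estimating the rank of τ among the timestamps with relative error. Sketches for that problem were given by Cormode et al. [6], by Gribelyuk et al. [10], and by Domes and Veselý [9]. The last is fully mergeable and uses $O(\epsilon^{-1}\log(\epsilon n)(\log(1/\epsilon)+\log\log(\epsilon n)))$ words for $n$ items and constant δ. These sketches handle one order only, so they do not give the median key of a window.

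For two orders, Agarwal et al. [1] gave mergeable summaries for rectangle counting, with error proportional to the whole input. Wei and Yi [14] showed that a static summary of $n$ points on an $n\times n$ grid takes $\Theta(\epsilon^{-1}(\log^2(1/\epsilon)+\log n))$ bits if it must be correct on all rectangles at once. The function $\epsilon^{-1}\log^{3/2}(1/\epsilon)$ is known as the $L^2$ metric entropy of bivariate distribution functions, by a theorem of Blei, Gao and Li [3].

We use several ideas from these papers.

- Sampling levels with discard markers, and the candidate lists of Section 4, come from [15].
- Random halving comes from [1], and giving less space to lighter parts of the input comes from Karnin, Lang and Liberty [12].
- Charging a harmful compaction to items on one side of the query comes from [6]. Sharing space between scales comes from [9,10].
- Sharing coordinates between dyadic strips appears in [14].
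- Our hard instances are Riesz products of Haar functions, a device of Halász [11] that Temlyakov [13] also used for entropy bounds.

The proofs below rely only on standard inequalities.

## 2 Summarizing a bucket

Let $\rho=2^{32}$ and $r=\rho^3$. The accuracy is controlled by $k=\rho^J$ for an integer $J\ge1$; eventually $k=\Theta(1/\epsilon)$. Put $L=\log k$ and $\beta=\sigma+L^{3/2}$. We view an element as the point $(-t,x)$. A window and a key threshold then define a quadrant $Q=(-\infty,z]\times(-\infty,y]$.

A *bucket of order $m$*, where $0\le m\le J$, is a multiset of $r^m$ points. Either it is *plain*, meaning that all its points are equal, or it is the union of $r$ *children* of order $m-1$. In this section the tree of buckets is fixed. We build a summary of $O(\rho^m\beta)$ bits that estimates $|B\cap Q|$ for a bucket $B$ of order $m$, without bias and with variance $O(\rho^{4m})$.

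### 2.1 Intuition

A sample of $b$ points has relative error about $b^{-1/2}$. To reach $1/b$, we supplement it with tables that record approximately what each halving of the sample changed. These changes have random signs. We move the signed points without looking at the signs, so the error of a table has mean zero, and its variance is bounded by the number of misplaced points, plus a rounding term.

A table of $n$ signed points keeps the keys of only about $\theta n$ of them. It takes about $\theta nL$ bits and misplaces about $L/\theta$ points per query. The most expensive case is $n\approx b\sqrt L$ and $\theta\approx1$, which explains the term $L^{3/2}$. The main difficulty is to merge tables whose time axes were subdivided differently.

### 2.2 Formal description of the algorithm

**The sample.** The summary contains $b=\rho^m$ points, each of weight $\rho^{2m}$. For a plain bucket they are copies of its point. Otherwise we pool the children's samples and halve them in rounds $h=64(m-1),\dots,64m-1$. Round $h$ pairs up the points, keeps a uniformly random point of each pair, and doubles its weight from $2^h$ to $2^{h+1}$. The discarded point gets the sign $\xi_p=1$ and the kept point gets $\xi_p=-1$.

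For $0\le h<64m$, let $P_h$ consist of the points that entered round $h$ in $B$ or its descendants. Then
$$|B\cap Q|=\rho^{2m}\,|\text{sample}\cap Q|+\sum_{h<64m}2^h\sum_{p\in P_h\cap Q}\xi_p.\tag{1}$$
The summary has one *table* for each $h$, which estimates the inner sum. We estimate $|B\cap Q|$ by substituting the tables' answers in (1). The tables of a plain bucket are empty.

**Parameters of a table.** Fix $h$ and define
$$D=\rho^{2m}/2^h,\qquad n=bD,\qquad \kappa=bD^{-3/4},$$
$$u=D/\sqrt L,\qquad\theta=u^{-7/4},\qquad g=\theta n,\qquad\Gamma=u^{1/8}.$$
Note that $|P_h|\le n$ and $g=b\sqrt L\,u^{-3/4}=\kappa L^{7/8}$. From a child to its parent, $n$ is multiplied by $r$, both κ and $g$ by $2^{-16}$, θ by $2^{-112}$, and Γ by 256.

The table is *void* if $\kappa<1$, or if $u>1$ and $g<L$. A void table stores nothing and answers 0, and its parent is also void. A table that is not void is a *list* if $u\le1$, and is *compressed* if $u>1$. For such tables $n\le k^{7/3}$ and $\Gamma\le k^{1/6}$.

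Call the buckets in the tree of $B$ that have a table for round $h$ its *nodes*. A subscript ν denotes a parameter of node ν. At most $r^d$ nodes are at distance $d$ from $B$. Hence, if the table of $B$ is not void, there are at most $k^3$ nodes, and
$$\sum_\nu\frac{n_\nu}{\kappa_\nu}\le\frac{2n}\kappa,\qquad\sum_{\nu\ne B}\frac1{\theta_\nu}\le\frac{2^{-15}}\theta.\tag{2}$$

**Grids.** Each point of $P_h$ has *current* coordinates $(\hat s_p,\hat x_p)$, initially its true ones. A table that is not void stores the sets $X$ and $Y$ of current values of the two coordinates, with their multiplicities.

At each node we pool the values of each coordinate and sort them with multiplicity. We retain the last value and those whose positions are multiples of $\lceil n/\kappa\rceil$. Every other value moves up to the next retained one. Thus $|X|,|Y|\le2\kappa$, and at most $n/\kappa$ points cross any given threshold. By (2), at most $4n/\kappa$ points ever leave a quadrant $Q$. No point enters it.

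**Lists.** A list stores the sign and the two grid indices of each point. It answers with the sum of the signs of the points currently in $Q$.

**Intervals.** A compressed table stores intervals $I=[\alpha,\alpha')$ with endpoints in $X\cup\{\infty\}$. They are arranged in *layers*, and each layer has an integer *type* $a\ge0$. Each interval has a nonempty set $U(I)\subseteq P_h$ of *users*, which is not stored. We also define a function $f_I^*$ of the key. There are two cases.

*First compression.* Here the points are available individually, either from the children's lists or from the round itself. Sort their current first coordinates as $s_1\le\dots\le s_{n'}$, and put $s_l=\infty$ for $l>n'$. For $a\ge0$ and even $e\ge0$ with $(e+1)2^a\le n'$, form the interval
$$[s_{(e+1)2^a},\,s_{(e+2)2^a}),$$
unless it is empty. It belongs to the layer of type $a$, and its users are the points in positions $e2^a+1,\dots,(e+1)2^a$. Let $f_I^*(y)$ be the sum of $\xi_p$ over the users with $\hat x_p\le y$.

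*Overlay.* Here the children are compressed. Move the endpoints of their intervals to the new grid, and delete intervals that become empty. Divide the layers of each type into as few *batches* as possible, with at most one layer from each child in a batch.

For a batch of type $a$, list all endpoints in nondecreasing order, with repetitions. Call the gaps between consecutive entries *atoms*; some may be empty. A *block of height $e$* is an aligned run of $2^e$ atoms. Split each old interval into maximal blocks of height at most 96. Each nonempty block that occurs becomes a new interval $I$, and the old intervals in whose splitting it occurs are its *sources*. The new intervals of height $e$ from this batch form a layer of type $a+e+1$. Set
$$U(I)=\bigcup_{I'}U(I'),\qquad f_I^*=\sum_{I'}f_{I'},$$
where $I'$ ranges over the sources and $f_{I'}$ is the function stored by the child, as defined below. An interval has at most one source in each child.

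**Pivots.** Give each point of $P_h$ an independent uniform *mark* in $[0,1]$. The point is a *pivot* of a compressed table if its mark is at most θ. Marks need not be stored: at each overlay, every old pivot is retained with probability $2^{-112}$. For each pivot we store its current coordinates and the intervals that it uses.

Put $Z=18L\Gamma^2g$. The table *overflows* if there are more than $6g$ pivots, or more than $Z$ pairs of a pivot and an interval it uses. In that case this table and all its ancestors for round $h$ are abandoned, and they answer 0.

**Stored values.** For each $I$, evaluate $f_I^*$ at the distinct current keys of the pivots that use $I$. Consider the increments between consecutive values, starting from 0. Let $q\ge1$ be the least power of two such that the squared increments, summed over all $I$, total at most $Zq^2$. Round each value up or down to a multiple of $q$, independently and without bias, and store the results.

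Let $\pi_I(y)$ be the largest current key at most $y$ of a pivot that uses $I$, or $-\infty$ if there is none. Define $f_I(y)$ to be the value stored at $\pi_I(y)$, or 0 if $\pi_I(y)=-\infty$. The table's answer is $\sum_{I\ni z}f_I(y)$.

### 2.3 Correctness proof

Fix $h$ and condition on all coins of the earlier rounds and their tables. This fixes $P_h$, the pairing, the grids, the intervals and their users. The signs are independent between pairs and opposite within a pair. So for every fixed $A\subseteq P_h$,
$$\mathbb E\sum_{p\in A}\xi_p=0,\qquad\mathbb E\Big(\sum_{p\in A}\xi_p\Big)^2\le|A|.\tag{3}$$

**Lemma 1** *A compressed table has the following properties.*

1. *The intervals used by $p$ partition $[\hat s_p,\infty)$.*
2. *There are at most Γ layers of each type. A layer of type $a$ has at most $\Gamma n/2^a$ intervals. They are pairwise disjoint, and each has at most $2^a$ users.*
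3. *From left to right, the types of the intervals used by $p$ exceed a nonnegative nondecreasing sequence by amounts in $[0,\Gamma]$.*

*Proof* Consider a first compression, and suppose that exactly $l$ points have $\hat s_p\le z$. The interval indexed by $(a,e)$ contains $z$ exactly when $(e+1)2^a\le l<(e+2)2^a$. The user sets of these intervals form the binary decomposition of $\{1,\dots,l\}$, which proves 1. For the point in position $l_0\le l$, the type is the highest bit in which $l$ and $l_0-1$ differ. This is nondecreasing in $l$, which proves 3. Property 2 is immediate.

Now consider an overlay, and let $\Gamma'=\Gamma/256>1$ be the children's parameter. Moving endpoints monotonically and splitting intervals both preserve 1. Types increase by between 1 and 97, and $\Gamma'+97\le\Gamma$, so 3 is preserved.

There are at most $\Gamma'$ batches of each type, and hence at most $97\Gamma'\le\Gamma$ new layers of each type. A batch of type $a$ has at most $\Gamma'n/2^a$ intervals. It therefore yields at most $2\Gamma'n/2^{a+e}\le\Gamma n/2^{a+e+1}$ blocks of height $e$, and these are disjoint.

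If $e<96$, each source of a block has an endpoint among the $2^{e+1}-1$ interior entries of the enclosing block of height $e+1$, by maximality. If $e=96$, there are at most $r=2^{96}$ sources. In both cases the block has at most $2^{a+e+1}$ users. ∎

A nonempty layer has $2^a\le\Gamma n\le k^{5/2}$. So there are at most $3L$ types and $3L\Gamma$ layers, and
$$\sum_I|U(I)|\le3L\Gamma^2n=Z/(6\theta).\tag{4}$$

**Lemma 2** *A compressed table is abandoned with probability at most $2k^{-3}$.*

*Proof* We use the following Chernoff bound. If independent variables in $[0,R]$ have total mean at most μ, their sum exceeds $6\mu$ with probability at most $2^{-6\mu/R}$.

At any compressed node $g\ge L$, so there are too many pivots with probability at most $2^{-6L}$. A point uses at most $|X|\le2g$ intervals. By (4), there are too many pairs with probability at most $2^{-Z/(2g)}\le2^{-9L}$. A union bound over at most $k^3$ nodes finishes the proof. ∎

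We next unfold the definition of $f_I(y)$. Put $y'=\pi_I(y)$. At a first compression, let $K(I,y)=\{p\in U(I):\hat x_p\le y'\}$. At an overlay, let $K(I,y)$ be the union of $K(I',y')$ over the sources $I'$. These sets depend only on the marks and grow with $y$.

If finite, $y'$ is a retained grid value. A point's key is then at most $y'$ in the child exactly when it is at most $y'$ in the parent. By induction, $K(I,y)\subseteq\{p\in U(I):\hat x_p\le y\}$. If no node overflows, then
$$f_I(y)=\sum_{p\in K(I,y)}\xi_p+\eta(I,y),\tag{5}$$
where $\eta(I,y)$ is a sum of rounding errors, at most one from each node. The marks determine which errors occur.

Given the marks, the signs and all earlier roundings, a rounding error at ν has mean zero and variance at most $q_\nu^2$. Distinct rounding errors are therefore uncorrelated with each other and with the signs.

**Lemma 3** *Given any marks for which no node overflows, $\mathbb E q^2\le4/\theta$.*

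*Proof* Let $S$ be the sum of the squared increments, so that $q^2\le1+4S/Z$. There are at most $Z$ increments. Each consists of a sum of signs and at most two sums of rounding errors from proper descendants. For a fixed $I$, the sums of signs range over disjoint subsets of $U(I)$. By (3) and (4),
$$\mathbb ES\le\frac{3Z}{6\theta}+6Z\sum_{\nu\ne B}\mathbb Eq_\nu^2 .$$
Induction and (2) give $\mathbb Eq^2\le1+2/\theta+96\cdot2^{-15}/\theta\le4/\theta$. ∎

**Lemma 4** *For fixed $I$ and $y$, the expected number of users of $I$ with $\hat x_p\le y$ that are not in $K(I,y)$ is at most $2/\theta$.*

*Proof* Follow the recursion for $K(I,y)$ from the top, ignoring overflow. It visits at most one interval $I'$ in each node ν, with some threshold $y''$. Every point to be counted is, for one of these visits, a user of $I'$ whose key at ν lies in $(\pi_{I'}(y''),y'']$.

We reveal marks as follows. At each visit, go through the users of $I'$ whose keys at ν are at most $y''$ and whose marks are still hidden, in nonincreasing order of key. Stop at the first pivot of ν, or when no such user remains. The revealed marks now determine $\pi_{I'}(y'')$, and all users with keys in $(\pi_{I'}(y''),y'']$ have been revealed.

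Hidden marks remain independent and uniform. So a visit reveals at most $1/\theta_\nu$ marks in expectation, and (2) bounds the total. ∎

**Lemma 5** *The error of a table has mean zero. Its variance is $O(n/\kappa)$ if $u\le1$, and $O(n/\kappa+L\Gamma/\theta)$ if $u>1$.*

*Proof* For a void table, (3) bounds the variance by $n$. Either $\kappa<1$, or $u>1$ and $n<Ln/g=L/\theta$, so this suffices. For a list, the error is a sum of signs over the at most $4n/\kappa$ points that left $Q$.

Consider a compressed table and condition on the marks. If it is abandoned, the error has mean zero and variance at most $n$. By Lemma 2, this case contributes at most $2nk^{-3}\le n/\kappa$.

Otherwise, at most $3L\Gamma$ intervals contain $z$. By Lemma 1 their user sets partition $\{p:\hat s_p\le z\}$. By (5), the error is
$$-\sum_{p\in A}\xi_p+\sum_{I\ni z}\eta(I,y),$$
where $A$ is the part of $P_h\cap Q$ outside all the sets $K(I,y)$ with $I\ni z$. Lemma 4 gives $\mathbb E|A|\le4n/\kappa+6L\Gamma/\theta$.

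Different terms $\eta(I,y)$ contain different rounding errors, because the user sets are disjoint. By Lemma 3 and (2), each term has variance at most $8/\theta$. Adding these bounds proves the lemma. ∎

**Lemma 6** *The estimate of $|B\cap Q|$ is unbiased and has variance $O(\rho^{4m})$.*

*Proof* The error of table $h$ has mean zero given all coins of earlier rounds and their tables. So the errors of different tables are uncorrelated. In (1) their variances are multiplied by $4^h=\rho^{4m}/D^2$, and
$$4^h\,n/\kappa=\rho^{4m}D^{-1/4},\qquad4^hL\Gamma/\theta=\rho^{4m}u^{-1/8}.$$
The values of $D$ are distinct powers of two, and the second term occurs only when $u>1$. Both series are geometric. ∎

### 2.4 Complexity

**Lemma 7** *The summary of a bucket of order $m$ takes $O(\rho^m\beta)$ bits.*

*Proof* The sample takes $O(b\sigma)$ bits. The grids take $O(\sum_D\kappa(\sigma+L))=O(b(\sigma+L))$ bits. The lists take $O(\sum_{D\le\sqrt L}bDL)=O(bL^{3/2})$ bits.

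A compressed table has three further parts.

- *Layers.* Two bit masks on $X$ describe a layer. All layers take $O(L\Gamma\kappa)$ bits.
- *Pivots.* The coordinates of a pivot take $O(L)$ bits. Each interval it uses starts where the previous one ends, so it suffices to name the layer. Write in unary the change of type, with a sign, and the index of the layer within its type. By Lemma 1, a pivot using $l$ intervals takes $O(L+\Gamma l)$ bits. The total is $O(gL+\Gamma Z)$.
- *Values.* After rounding, the increments divided by $q$ are integers. By Cauchy–Schwarz their absolute values sum to at most $3Z$, so they take $O(Z)$ bits in unary. Rounding multiplies the largest absolute value by at most 5. Hence all values, and $q$, are $O(5^Jn)$, and $q$ takes $O(L)$ bits.

The table thus takes $O(L\Gamma^3g)=O(bL^{3/2}u^{-3/8})$ bits. Summing over $u>1$ gives $O(bL^{3/2})$. ∎

## 3 Sums over a sliding window

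### 3.1 Intuition

As in [15], we keep levels with decreasing sampling rates. A window is answered at a level where it has $O(k^3)$ points, and these points are held in buckets.

Buckets cannot be split. When a merge joins buckets from both sides of τ, it draws old points into buckets that the query must read, and this increases the variance. Since τ is unknown, we arrange the possible merges from newest to oldest and choose one at random, with probabilities that tend to grow exponentially. For every τ, a merge across τ is then paid for by merges that lie wholly inside the window. We merge only when the whole sketch is large enough to allow this growth.

### 3.2 Formal description of the algorithm

Let $H=\lceil\log_rV\rceil+1$. Each level $i=0,\dots,H$ holds summaries of buckets and a *marker* $t_i$, initially $-\infty$. A bucket of order $m$ at level $i$ has *mass* $r^{i+m}$ and *depth* $j=J-m$. Its *stamp* is its largest timestamp, which is stored with the summary.

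**Procedure** *SumProcess*$(x,v,t)$

1. For each level $i$, round $k^3v/r^i$ up or down to an integer, independently and without bias.
2. Write this integer as a sum of powers $r^m$ with $0\le m\le J$, using each power below $r^J$ fewer than $r$ times. For each term, add to level $i$ a plain bucket of order $m$ at the point $(-t,x)$.
3. Call *Clean*.

Buckets of order $J$ will only set markers, so at most one of them per level needs to be constructed.

**Procedure** *Clean*

1. For each bucket, with level $i$, depth $j$ and stamp $t$, set $t_{i'}\leftarrow\max\{t_{i'},t\}$ for all $0\le i'\le i-2j$.
2. At each level $i$, delete the buckets whose stamp is at most $t_i$ or less than $c-W$.
3. Let the *zone* of a bucket be the least ζ such that $t_\zeta$ is less than its stamp. A *class* consists of the buckets with a given zone, level and depth. Sort each class from newest to oldest and cut it into *groups* of $r$ consecutive buckets, leaving fewer than $r$ over. A group of depth $j$ has *price* $32^{-j}$.
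4. In each zone, choose a class whose groups have the largest total price. List the chosen groups as $G_1,G_2,\dots$, by increasing zone, and from newest to oldest within a zone. Call this list the *chain*.
5. If the price of the chain is at most $C_0(H+J)$, return. The constant $C_0$ is fixed in Lemma 8.
6. Let $G_\ell$ have level $i_\ell$, depth $j_\ell$, zone $\zeta_\ell$ and total mass $\mu_\ell$. Choose it with probability
$$p_\ell=\frac{4^{-j_\ell}2^{-\zeta_\ell}\Phi_\ell}{\Lambda\,\mu_\ell},\qquad\Phi_\ell=\prod_{\ell'<\ell}\Big(1+\frac{32^{-j_{\ell'}}}9\Big),$$
where Λ normalizes the probabilities. Merge the chosen group into one bucket at the same level, and go to Step 1.

Each iteration reduces the number of buckets, so *Clean* terminates. Markers are nonincreasing in $i$, so stamps are nonincreasing along the chain. After Step 2, every bucket satisfies
$$0\le i-\zeta<2j.\tag{6}$$

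Call a bucket *live* for a query if its stamp is at least τ.

**Procedure** *SumQuery*$(w,y)$

1. Find the least $i$ with $t_i<\tau$. If there is none, fail.
2. Add up the estimates of the live buckets of level $i$ for $Q=(-\infty,-\tau]\times(-\infty,y]$.
3. Return $\hat F(y)$, equal to this total times $r^i/k^3$.

### 3.3 Correctness proof

The proofs allow one more operation, which is used in Section 5. To *pool* two sketches of separate streams, put their buckets together level by level, take the larger of each pair of markers, and call *Clean*.

Fix a history of insertions and poolings, and a query at its end. If $N=0$, the answer is exactly 0. Otherwise put $M=k^3N$.

A group is *inside* if all its buckets are live. It *straddles* if some, but not all, are live. Let $A_i$ be the total mass created at level $i$ from elements of the window, plus the total mass of the straddling groups merged at level $i$, over the whole history.

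A point first belongs to a live bucket either at its creation or through a straddling merge. It takes part in at most one merge of each depth. Hence $A_i$ bounds both of the following:

- the mass of the live buckets of level $i$ at any moment;
- for each $j$, the total mass of the inside groups of depth $j$ merged at level $i$.

**Lemma 8** *If the absolute constant $C_0$ is large enough, then $\mathbb EA_i\le2M$ for all $i$.*

*Proof* First we count the executions of Step 6 in which the chain contains a straddling group. At such a step the clock is at least τ, so all stamps are at least $\tau-W$. The merge therefore reduces the number of buckets of order below $J$ with such stamps, counted over all the sketches. At most $2V$ elements have timestamps in $[\tau-W,c]$, and each creates at most $rJ(H+1)$ buckets of order below $J$. So there are at most $\Xi=2VrJ(H+1)$ such steps.

For the last group of the chain, $\Phi_\ell\ge\exp((C_0(H+J)-1)/18)$. Its term alone gives
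$$\Lambda\ge4^{-J}2^{-H}r^{-(H+J)}\Phi_\ell.$$
Since $\log\Xi=O(H+J)$, we can choose $C_0$ so that $\Lambda\ge\Xi$ always holds.

At most one group $G_\ell$ of the chain straddles, and all earlier groups are inside. We have
$$\Phi_\ell=1+\tfrac19\sum_{\ell'<\ell}32^{-j_{\ell'}}\Phi_{\ell'},$$
and (6) gives $|i_\ell-i_{\ell'}|\le2j_\ell+2j_{\ell'}+\zeta_\ell-\zeta_{\ell'}$. Therefore
$$\begin{aligned}p_\ell\mu_\ell&\le\frac1\Lambda+\frac19\sum_{\ell'<\ell}4^{-j_\ell}8^{-j_{\ell'}}2^{-(\zeta_\ell-\zeta_{\ell'})}\,p_{\ell'}\mu_{\ell'}\\&\le\frac1\Xi+\frac19\sum_{\ell'<\ell}2^{-j_{\ell'}}2^{-|i_\ell-i_{\ell'}|}\,p_{\ell'}\mu_{\ell'}.\end{aligned}$$

Let $\Delta_i$ be the expected mass of the straddling groups merged at level $i$, and let $\Delta=\max_i\Delta_i$. These are finite, and $\mathbb EA_i=M+\Delta_i$. Sum the last inequality over the steps at which a group of level $i$ straddles, and take expectations. This gives
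$$\Delta_i\le1+\frac19\sum_{i'}\sum_{j'\ge1}2^{-j'}2^{-|i-i'|}\,\mathbb EA_{i'}\le1+\frac{M+\Delta}3 .$$
Hence $\Delta\le(M+3)/2\le M$. ∎

**Theorem 1** *For each window there is an event $\mathcal G$ of probability at least $0.97$ on which* SumQuery *does not fail, such that for every $y$,*
$$\mathbb E\big[(\hat F(y)-F(y))^2\,\mathbf 1_{\mathcal G}\big]=O(N^2/k^2).$$

*Proof* Let $i^\star$ be the least integer with $r^{i^\star}\ge100N$. Then $i^\star\le H$ and $r^{i^\star}=O(N)$. Let $\mathcal G$ be the event $t_{i^\star}<\tau$.

If $\mathcal G$ fails, some live bucket had level $i$ and depth $j$ with $i\ge i^\star+2j$. Its mass was $r^{i+J-j}\ge100M\,r^{(i-i^\star)/2}$. By Lemma 8 and Markov's inequality, this has probability at most $0.02\sum_{d\ge0}r^{-d/2}\le0.03$.

Fix $i\le i^\star$. Let $R_i$ be $r^i$ times the number of points in $Q$ created at level $i$. It has mean $k^3F(y)$ and variance at most $r^iM$. If $t_i<\tau$, no live bucket of level $i$ was ever deleted. In that case $R_i=r^i\sum_B|B\cap Q|$, where $B$ ranges over the live buckets.

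The formation of buckets does not depend on the coins of their summaries. Condition on that formation. The summaries of distinct stored buckets are then independent. Since $\rho^{4m}\le kr^m$, Lemma 6 shows that they estimate $R_i$ without bias and with variance $O(kr^iA_i)$.

By Lemma 8, level $i$ therefore contributes $O(kr^iM)$ to the mean squared error of $k^3\hat F(y)$. On $\mathcal G$ the query uses a level $i\le i^\star$. Summing over these levels gives $O(kNM)=O(k^4N^2)$, and we divide by $k^6$. ∎

### 3.4 Complexity

**Lemma 9** *When* Clean *returns, the sketch takes $O(k\beta(H+J))$ bits.*

*Proof* Let $P_\zeta$ be the price of the class chosen in zone ζ. Every class of depth $j$ in this zone has at most $r(32^jP_\zeta+1)$ buckets. By (6) there are at most $2j$ such classes. By Lemma 7, each of their buckets takes $O(k\rho^{-j}\beta)$ bits.

Since $\sum_jj(32/\rho)^j$ converges, the zone takes $O(k\beta(P_\zeta+1))$ bits. There are at most $H+1$ zones, and $\sum_\zeta P_\zeta\le C_0(H+J)$. The markers take $O(H\sigma)$ bits. ∎

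## 4 Computing the median

The function $\hat F$ need not be monotone, and Theorem 1 controls it at only one key at a time. To find a quantile without a costly union bound, we test a sparse random set of keys.

### 4.1 Formal description of the algorithm

Let $\gamma=10^{-3}$. Choose $k=\Theta(1/\epsilon)$ so that the bound in Theorem 1 is at most $(\gamma\epsilon N)^2$. In addition to the sketch of Section 3, we keep an independent *candidate list* for each $e=-1,0,\dots,\lceil\log V\rceil+1$. An element is selected for list $e$ with probability $\min\{1,200v/(\epsilon2^e)\}$. The list retains the keys and timestamps of its $\lceil3\cdot10^5/\epsilon\rceil$ most recent selected elements.

**Procedure** *QuantileQuery*$(w,\phi)$

1. Compute $\hat N=\hat F(\infty)$ and $e=\lfloor\log\hat N\rfloor$. Fail if this does not name a list.
2. Among the elements of list $e$ that lie in the window, return the smallest key $x$ with $\hat F(x)\ge\phi\hat N$. Fail if there is none.

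### 4.2 Correctness proof

**Theorem 2** *If $N>0$ and $0\le\phi\le1-\epsilon$, then* QuantileQuery *returns an ε-approximate φ-quantile with probability at least $0.9$.*

*Proof* All bad events below are intersected with $\mathcal G$. Except with probability $\gamma^2$, we have $N/2\le\hat N\le2N$. Then $e$ is one of the three integers with $N/4<2^e\le2N$.

For each of these, at most $800/\epsilon$ elements of the window are selected in expectation. By Markov's inequality, all three lists retain all their selected window elements, except with probability $0.01$.

Fix one of the three lists. Say that a key $x$ *passes* if $\hat F(x)\ge\phi\hat N$. The quantity $\hat F(x)-\phi\hat N$ estimates $F(x)-\phi N$. On $\mathcal G$ its mean squared error is at most $(2\gamma\epsilon N)^2$, and it is independent of the selection.

The keys with $F(x)\ge(\phi+\epsilon/2)N$ and $F(x-1)\le(\phi+\epsilon)N$ carry weight at least $\epsilon N/2$. One of them is selected, except with probability $\exp(-50)$. Let $x^\star$ be the smallest such selected key. It passes, except with probability $16\gamma^2$.

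For each integer $s\ge1$, consider the keys of the window with
$$s\epsilon N<\phi N-F(x)\le(s+1)\epsilon N.$$
Apart from the smallest one, they have total weight at most $\epsilon N$. So at most 801 of them are selected in expectation. Each passes with probability at most $4\gamma^2/s^2$. Summing over $s$, the probability that a selected key with $F(x)<(\phi-\epsilon)N$ passes is at most $5300\gamma^2$.

If none of these bad events occurs, the answer $x$ satisfies $x\le x^\star$ and $F(x)\ge(\phi-\epsilon)N$, as required. The total failure probability is at most
$$0.03+\gamma^2+0.01+3\big(\exp(-50)+5316\gamma^2\big)<0.1.\qquad∎$$

## 5 Union of sketches

**Procedure** *Union*$(Sk^A,Sk^B)$

1. Pool the two bucket structures as in Section 3.3.
2. For each $e$, retain the $\lceil3\cdot10^5/\epsilon\rceil$ most recent elements of the two candidate lists.

*Compactness.* Pooling ends with *Clean*, so Lemma 9 applies to its result. The candidate lists keep their size bound.

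*Accuracy.* Theorem 1 was proved for arbitrary histories of insertions and poolings. A combined candidate list is distributed as a list built from the combined stream, up to ties between timestamps. Hence Theorem 2 also applies. Unlike the sketches of [15], our stored state may depend on the order of the unions, but its guarantees do not.

**Theorem 3** *Let $0<\epsilon,\delta<1/2$. Suppose that keys and timestamps have σ bits, and that a known $V\ge1/\epsilon$ bounds the weight with timestamps in any interval $[s,s+W]$. There is a sketch of*
$$O\big(\epsilon^{-1}(\sigma+\log^{3/2}(1/\epsilon))\log V\log(1/\delta)\big)$$
*bits with the following property. After any fixed history of insertions and unions, and for any fixed $w\le W$, $y$ and $\phi\in[0,1]$, with probability at least $1-\delta$ it estimates $F(y)$ to within $\epsilon N$ and, if $N>0$, returns an ε-approximate φ-quantile.*

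*Proof* Use accuracy $\epsilon/2$, and replace φ by $\min\{\phi,1-\epsilon/2\}$. By Theorems 1 and 2, one copy of the sketch answers each query correctly with probability at least $0.9$.

For either query, the correct answers form an interval. So the median of the answers of $O(\log(1/\delta))$ independent copies is correct with probability at least $1-\delta/2$.

Finally, $k=\Theta(1/\epsilon)$ and $H+J=O(\log V)$. Lemma 9 gives the space bound, which also covers the $O(\epsilon^{-1}\sigma\log V)$ bits of each copy's candidate lists. ∎

## 6 A lower bound for the median

Throughout this section ε is sufficiently small, $V\ge\epsilon^{-20}$, and $\min\{W,2^\sigma\}\ge(\epsilon^{-1}\log V)^2$. Consider a sketch of $S$ bits for synchronous streams with unit weights. Suppose that, for any $w\le W$ given at query time, it returns an ε-approximate median with probability at least 2/3.

Put $P=\lfloor\frac12\log V\rfloor$. Our streams consist of blocks $p=0,\dots,P-1$, with block 0 the newest. They avoid the two extreme keys.

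We use median queries to test ranks. Suppose that a window has known weight $N$, and let $f\in[0,N]$ be an integer. Append, at the current time, $N-f$ elements with key 0 and $f$ elements with key $2^\sigma-1$. For $0\le y<2^\sigma-1$, a correct median $x$ of the enlarged window satisfies
$$F(y)>f+2\epsilon N\ \Rightarrow\ x\le y,\qquad F(y)<f-2\epsilon N\ \Rightarrow\ x>y,\tag{7}$$
where $F$ refers to the original window. Anyone who holds the sketch can simulate this test.

**Lemma 10** $S=\Omega(\epsilon^{-1}\sigma\log V)$.

*Proof* Let $K=\lfloor1/(8\epsilon)\rfloor$. Fix $KP$ disjoint ranges of at least $2^{\sigma/2}$ keys each, and choose an independent uniform key from each range. Block $p$ has timestamp $P-p$ and contains $K$ of these keys, each repeated $2^{p+2}$ times. Even after padding, the total weight is at most $2^{P+1}/\epsilon\le V$.

The window consisting of blocks $0,\dots,p$ has $2\epsilon N<2^{p+1}$. The ranks occupied by each key of block $p$ are known in advance. Let $f$ be the midpoint of one such run. By (7), the only correct median is that key.

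Thus each of $KP$ independent keys can be recovered with probability 2/3. Fano's inequality gives $S+1\ge KP(\sigma/3-1)$. ∎

For the other term, let $n$ be the largest integer with $\epsilon\le\sqrt n\,2^{-n}/80000$. Then $n=\Theta(\log(1/\epsilon))$ and $2^n=\Theta(\sqrt n/\epsilon)$.

For $0\le a<n$, partition $(0,1]^2$ into dyadic rectangles of *shape $a$*, with sides $2^{-a}$ and $2^{-(n-1-a)}$. All have area $\omega=2^{1-n}$. For such a rectangle $R$, define two functions that vanish outside $R$:

- $h_R$ is the product of the Haar functions of its sides, each equal to $1$ on the first half and $-1$ on the second;
- $\lambda_R$ is the product of the tent functions of height 1 on its sides.

Choose independent uniform signs $z_R$, put $\alpha=1/100$, and define the density
$$\psi=\prod_{a<n}\Big(1+\alpha\sum_{R\text{ of shape }a}z_Rh_R\Big).$$
It is constant on the cells of the $2^n\times2^n$ grid. Let $\Psi(q)$ be its integral over $[0,q_1]\times[0,q_2]$.

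**Lemma 11** *We have $\Psi(1,q_2)=q_2$ and*
$$\Psi(q)=q_1q_2+\alpha2^{-n-1}\big(X(q)+Y(q)\big),\qquad X=\sum_Rz_R\lambda_R .$$
*If $q$ is uniform on $\{2^{-n},2\cdot2^{-n},\dots,1\}^2$, then $\mathbb E|X|\ge\sqrt n/7$ and $\mathbb E|Y|\le\sqrt n/100$.*

*Proof* Expand the product. Consider the term indexed by a nonempty set $A$ of shapes, with least element $a$ and greatest element $a'$. On a dyadic rectangle $T$ with sides $2^{-a'}$ and $2^{-(n-1-a)}$, this term equals $\pm\alpha^{|A|}h_T$ times the product of the signs of the $|A|$ rectangles that contain $T$. The factor $\pm$ does not depend on $z$.

Only the rectangle $T$ containing $q$ contributes to the integral, and it contributes nothing when $q_1=1$. Its contribution has absolute value at most $\alpha^{|A|}2^{-n-1}2^{-(a'-a)}$. The sets with $|A|=1$ give $X$.

For fixed $q$, different sets $A$ give different monomials in the signs, and these are orthogonal. Hence
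$$\mathbb EY^2\le n\sum_{d\ge1}4^{-d}\alpha^2(1+\alpha^2)^{d-1}\le\alpha^2n.$$

At most $n$ of the values $\lambda_R(q)$ are nonzero. Khintchine's inequality therefore gives $\mathbb E_z|X(q)|\ge\sum_R\lambda_R(q)/\sqrt{3n}$. The sum $\sum_R\lambda_R(q)$ has mean $n/4$ over the grid, and $4\sqrt3<7$. ∎

**Lemma 12** $S=\Omega(\epsilon^{-1}\log^{3/2}(1/\epsilon)\log V)$.

*Proof* Give each block $p$ its own independent signs $z^{(p)}$, with corresponding functions $\psi_p,\Psi_p,X_p,Y_p$. Let $c=P2^n$. For the cell in column $l$ and row $y$, where $1\le l,y\le2^n$, insert $2^p100^n\psi_p$ elements with key $y$ and timestamp $c-(p2^n+l-1)$. This number is an integer.

Block $p$ has weight $2^p400^n$, and $400^n\le\epsilon^{-9}$ for small ε. So the weight is at most $V$ even after padding. The keys and timestamps fit the assumed ranges.

Fix $q=(l/2^n,y/2^n)$. Consider the window consisting of blocks $0,\dots,p-1$ and the first $l$ columns of block $p$. Both marginals of each density are uniform, by Lemma 11 and symmetry. So the window has a known weight $N<2^{p+1}400^n$. For the integer $f=400^n((2^p-1)q_2+2^pq_1q_2)$ we have
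$$F(y)-f=2^p400^n\alpha2^{-n-1}(X_p(q)+Y_p(q)).$$

By the choice of $n$, test (7) finds the sign of $X_p(q)+Y_p(q)$ with probability at least 2/3 whenever $|X_p(q)+Y_p(q)|\ge\sqrt n/100$. Let $D_p(q)\in\{-1,1\}$ be its answer. Averaging over the signs, the coins and $q$, Lemma 11 gives
$$\mathbb E[D_pX_p]\ge\frac13\mathbb E|X_p|-\frac43\mathbb E|Y_p|-\frac43\cdot\frac{\sqrt n}{100}\ge\frac{\sqrt n}{50}.$$
Fix the coins so that $\sum_p\mathbb E[D_pX_p]\ge P\sqrt n/50$. Each function $D_p$ now depends only on the stored state.

Let $\mathcal T$ be the linear map $z\mapsto\sum_Rz_R\lambda_R$, into $L^2$ of the uniform distribution on the grid. Let $G=\mathcal T^*\mathcal T$. Its entries satisfy $0\le G_{RR'}\le\operatorname{area}(R\cap R')$. A rectangle of shape $a$ meets $2^{|a-a'|}$ rectangles of shape $a'$, each in area $\omega2^{-|a-a'|}$. There are $n/\omega$ rectangles, so
$$\operatorname{tr}G^2\le\frac n\omega\sum_{d\in\mathbb Z}2^{-|d|}\omega^2=3n\omega .$$

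Put $C=3\cdot10^4$, and let Π project onto the eigenspaces of $G$ with eigenvalue above $C\omega$. Then
$$\mathbb E\|\mathcal T\Pi z\|^2=\operatorname{tr}(G\Pi)\le\frac{\operatorname{tr}G^2}{C\omega}\le\frac n{10^4}.$$
The vectors $\varphi_p=(\mathrm{Id}-\Pi)\mathcal T^*D_p$ satisfy $\|\varphi_p\|^2\le C\omega$. Since $\|D_p\|=1$, Cauchy–Schwarz gives
$$\mathbb E\sum_p\langle\varphi_p,z^{(p)}\rangle\ge\frac{P\sqrt n}{50}-\frac{P\sqrt n}{100}=\frac{P\sqrt n}{100}.$$

For each fixed state, the sum on the left is a subgaussian function of the signs, with variance parameter at most $PC\omega$. There are at most $2^{S+1}$ states. The expected maximum over them is at most $\sqrt{2PC\omega(S+1)\ln2}$. Hence $S+1=\Omega(Pn/\omega)=\Omega(Pn2^n)$, which is the claimed bound. ∎

Lemmas 10 and 12 together give the following.

**Theorem 4** *Let ε be sufficiently small, $V\ge\epsilon^{-20}$ and $\min\{W,2^\sigma\}\ge(\epsilon^{-1}\log V)^2$. A sketch that returns an ε-approximate median with probability at least 2/3, for any width $w\le W$ given at query time, needs*
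$$\Omega\big(\epsilon^{-1}(\sigma+\log^{3/2}(1/\epsilon))\log V\big)$$
*bits. This holds even for a single synchronous stream with unit weights.*

## 7 Conclusions

For constant failure probability and parameters as in Theorem 4, the median over sliding windows takes $\Theta(\epsilon^{-1}(\sigma+\log^{3/2}(1/\epsilon))\log V)$ bits. The same bound covers synchronous, asynchronous and distributed streams, and the sketch also answers weighted sums and quantiles.

We have not determined the optimal dependence on δ. It also remains open whether this space bound can be reached with small constants and with an update time comparable to that of [15].
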